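# On the tail threshold for root-n uniform consistency of Gaussian-kernel spectral embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the root-$n$ uniform error bound for normalized spectral embeddings extends beyond bounded domains. The kernel is Gaussian with fixed bandwidth $h$, and the embedding dimension $K\ge2$ is fixed at an eigengap. The density is $e^{-V}$ on $\mathbb R^p$, with $\nabla V(x)\sim|x|^{\alpha-2}x$ and $\alpha>1$. We prove that the $L^2$ error is always $O_P(n^{-1/2})$, and that the uniform error is $O_P(n^{-1/2})$ when $\alpha>4/3$. The exponent $4/3$ cannot be lowered. For $1<\alpha<4/3$, every such density on the line, and every radial one in higher dimension, has uniform error $n^{-1/2}\exp\{(c+o_P(1))(\log n)^{2/\alpha-1}\}$ with an explicit $c>0$. This holds already at the sample points, and a local minimax lower bound with the same exponent applies to all estimators. At $\alpha=4/3$, one-dimensional and radial densities have a transition at the eigenvalue $\lambda_K=e^{-h^4/12}$.

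**MSC subject classifications:** Primary 62H30; 62G20, 47A55.

**Keywords:** Spectral embedding, normalized spectral clustering, uniform consistency, lower bounds, total positivity.

## 1. Introduction

Normalized spectral clustering represents each observation by a row of the leading eigenvectors of a degree-normalized kernel matrix. These rows extend to a map $\Psi_n:\mathbb R^p\to\mathbb R^K$, which estimates a population embedding $\Psi$. Since every observation is clustered according to its own row, Zhao, Xue and Sun [17] proposed to study the uniform consistency error

$$
\Delta_n=D(\Psi,\Psi_n),\qquad D(\Phi,\Phi')=\inf_{Q\in\mathbb U^K}\sup_x|\Phi(x)-Q\Phi'(x)|,
$$

where $\mathbb U^K$ is the unitary group. They proved that $\Delta_n$ is of order at most $n^{-1/2}$ when the domain is bounded and regular, the density is bounded above and below, and the kernel is smooth and bounded away from zero.

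These hypotheses exclude a Gaussian kernel applied to a Gaussian mixture. It is tempting to regard the exclusion as technical, because the embedding contains the square root of the degree as a factor and is therefore tiny in the tails. We consider two questions.

- For which tails does the uniform rate $n^{-1/2}$ survive?
- When it fails, what replaces it, and could another estimator do better?

### 1.1. Main results

Let the kernel be $\exp(-|x-y|^2/2h^2)$ with $h$ fixed. Let the density be $e^{-V}$, where $V$ is $C^1$ and $\nabla V(x)\sim|x|^{\alpha-2}x$ at infinity for some $\alpha>1$. This includes all finite mixtures of translates of the density proportional to $e^{-|x|^\alpha/\alpha}$. Fix $K\ge2$ such that the population eigenvalues satisfy $\lambda_K>\lambda_{K+1}$.

**Result 1 (The root-$n$ range).** *In every dimension and for every $\alpha>1$, the $L^2$ error of the embedding is $O_P(n^{-1/2})$. The uniform error is $O_P(n^{-1/2})$ if $\alpha>4/3$, or if $\alpha=4/3$ and $\lambda_K>e^{-h^4/12}$.*

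For $1<\alpha\le4/3$, put

$$
\omega_n=(\alpha\log n)^{2/\alpha-1},\qquad
c_*=\frac{\log(1/\lambda_K)}{(2-\alpha)h^2}-\frac{h^2}{8}\mathbf 1\{\alpha=4/3\}. \tag{1.1}
$$

**Result 2 (Failure of the root-$n$ rate).** *Suppose that $p=1$ or that the density is radial. If $\alpha<4/3$, or if $\alpha=4/3$ and $\lambda_K<e^{-h^4/12}$, then $c_*>0$ and*

$$
\Delta_n=n^{-1/2}\exp\{(c_*+o_P(1))\,\omega_n\}.
$$

*The same formula holds when the supremum is restricted to the sample points. No estimator attains a constant smaller than $c_*$ uniformly over small perturbations of the density.*

Here is an informal explanation of the threshold. Write an eigenfunction as $f=\sqrt d\,g$, where $d$ is the degree function. Then $g$ is an eigenfunction of a random walk. From a distant point $x$, the walk takes inward steps of length about $h^2|x|^{\alpha-1}$, so it needs on the order of $|x|^{2-\alpha}$ steps to reach the bulk of the data. Each step accounts for a factor $1/\lambda_K$ in $g(x)$. On the other hand, the standard deviation of the estimate of $\sqrt{d(x)}$ is about $n^{-1/2}\exp(-h^2|x|^{2\alpha-2}/8)$. The growth and the decay balance when $2-\alpha=2\alpha-2$.

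### 1.2. Related literature

The closest work is [17], together with its predecessors [15, 12]. Von Luxburg, Belkin and Bousquet [15] obtained uniform convergence of eigenfunctions with simple eigenvalues. Rosasco, Belkin and De Vito [12] bounded spectral projections in Sobolev spaces. For normalized Laplacians, all three papers use a bounded domain and a kernel bounded away from zero.

Divol [6] recently treated fixed-bandwidth Laplacians under very weak regularity. His bounds involve the smallest mass of a ball of radius $h$, which is zero in our setting. Holzmann and Wilk [9] obtain optimal supremum-norm rates for functional principal components on an interval. They use boundedness of the operator from $L^2$ to $L^\infty$, which fails for our operator when $\alpha<2$. Entrywise theory for matrices and random graphs is developed in [1, 4, 13].

For unbounded data, Berry and Harlim [2] showed that regions of low density produce large pointwise errors when kernel operators approximate differential operators. De Kergorlay [5] found a dichotomy at exponential tails, that is at $\alpha=1$, for the connectivity of random geometric graphs. Our threshold lies strictly inside the superexponential range. We know of no earlier result that identifies it or the rate in Result 2.

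Several of our tools are classical: drift functions [11], an inequality of Doeblin–Fortet type [7], the oscillation argument for totally positive kernels [10], penalized maximization in the manner of Ekeland [8], and Le Cam's two-point method [14]. Complex extensions of the Gaussian kernel were used for diffusion maps by Wormell and Reich [16].

### 1.3. Main contributions

First, for the Gaussian kernel we extend the rate of [17], in probability, to a class of unbounded distributions. Second, we show that this extension stops at $\alpha=4/3$. Below the threshold we determine the exponent of the error, including its constant, for one-dimensional and radial densities. Third, we show that the resulting separation between uniform and mean error cannot be removed by changing the estimator.

### 1.4. Structure of the paper

Section 2 sets up the operators and the random walk. Sections 3 and 4 state and prove Results 1 and 2. Section 5 discusses their scope. The lemmas of Section 2 are proved in the appendix.

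## 2. Preliminaries and notations

### 2.1. Normalized Laplacian operators

Write $k_x(y)=k(x,y)=\exp(-|x-y|^2/2h^2)$ and $\mu[u]=\int u\,d\mu$. For a probability measure $\mu$ on $\mathbb R^p$, define

$$
d_\mu(x)=\mu[k_x],\qquad
(T_\mu u)(x)=\frac{\mu[k_xu/\sqrt{d_\mu}]}{\sqrt{d_\mu(x)}},\qquad
\tau_\mu=\mu[1/d_\mu].
$$

When $\tau_\mu<\infty$, the operator $T_\mu$ is positive on $L^2(\mu)$, with norm $1$ and trace $\tau_\mu$. Its eigenvalues are the min-max values of

$$
\frac{\iint k(x,y)u(x)u(y)\,d\mu(x)\,d\mu(y)}{\iint k(x,y)u(x)^2\,d\mu(x)\,d\mu(y)}. \tag{2.1}
$$

The eigenvalue $1$ is simple because $k>0$.

Operators act coordinatewise on vector-valued functions. Let $\Psi_\mu$ be a vector of $K$ real orthonormal leading eigenfunctions, and let $\Lambda_\mu$ be the diagonal matrix of their eigenvalues. The identity $\Psi_\mu=\Lambda_\mu^{-1}T_\mu\Psi_\mu$ defines $\Psi_\mu$ on all of $\mathbb R^p$. The Cauchy–Schwarz inequality gives

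$$
|T_\mu Z(x)|^2\le\mu\big[k_x|Z|^2/d_\mu\big]\le\tau_\mu\sup_{\operatorname{supp}\mu}|Z|^2. \tag{2.2}
$$

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical measure $P_n$. We omit the subscript when $\mu=P$ and use the subscript $n$ when $\mu=P_n$. Then $\Psi_n$ is the embedding of [17], and $\Delta_n$ is their $2\to\infty$ error. The eigenvalues of $T$ and $T_n$ are denoted by $\lambda_j$ and $\hat\lambda_j$. We write $\|\cdot\|_n$ for the norm of $L^2(P_n)$. The in-sample error is

$$
\Delta_n^\circ=\inf_{Q\in\mathbb U^K}\max_{i\le n}|\Psi(X_i)-Q\Psi_n(X_i)|\le\Delta_n.
$$

**General Assumptions.** *The measure $P$ has density $\rho=e^{-V}$, where $V\in C^1(\mathbb R^p)$ and, for some $\alpha>1$,*

$$
\nabla V(x)=|x|^{\alpha-2}x+o(|x|^{\alpha-1})\qquad(|x|\to\infty).
$$

*The bandwidth $h>0$ and the integer $K\ge2$ are fixed, and $\lambda_K>\lambda_{K+1}$.*

These assumptions are in force throughout. They imply $V(x)\sim|x|^\alpha/\alpha$. Lemma 2.2 shows that the tail condition makes $\tau$ finite, so the eigenvalues are well defined.

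Put $\lambda=\lambda_K\in(0,1)$ and $\ell=\log(1/\lambda)$. Constants $C$ may depend on $P,h,K$ and on fixed auxiliary parameters, but never on $n$ or on the spatial variables. We write $\hat x=x/|x|$, and $B(x,t)$ denotes a ball.

### 2.2. The random walk

Define

$$
Mu(x)=\mathbb E_xu(Y)=P[k_xu]/d(x).
$$

Thus $Y$ is one step of a random walk started at $x$. The vector $G=(g_1,\dots,g_K)^T=\Psi/\sqrt d$ satisfies $MG=\Lambda G$.

For $1<\alpha<2$, define the radial functions

$$
b(x)=|x|^{\alpha-1},\qquad q(x)=\frac{h^2b(x)^2}{8},\qquad N(x)=\frac{|x|^{2-\alpha}}{(2-\alpha)h^2}.
$$

We also regard them as functions of $|x|$. Since $|s^{2-\alpha}-1|\le|s-1|$ for $s\ge0$,

$$
|N(y)-N(x)|\le A_0\frac{|y-x|}{b(x)},\qquad A_0=\frac1{(2-\alpha)h^2}. \tag{2.3}
$$

**Lemma 2.1.** *Let $1<\alpha<2$ and $A\ge0$. The following hold as $|x|\to\infty$, with $b=b(x)$ and $q=q(x)$.*

1. *Uniformly in $u\in\mathbb R^p$, $V(x+u)-V(x)=b\,\hat x\cdot u+o(b^2+|u|^2)$.*
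2. *$d(x)=\rho(x)e^{(4+o(1))q}$ and $P[k_x^2e^{A|\cdot-x|/b}]=d(x)e^{-(2+o(1))q}$. In particular, $\log d(x)\sim-|x|^\alpha/\alpha$.*
3. *$(Y-x)/b+h^2\hat x\to0$ and $N(Y)-N(x)\to-1$ in probability. Moreover, $\mathbb E_xe^{A|Y-x|/b}=O(1)$.*

We treat all $\alpha>1$ together by means of a weight $W$. If $\alpha<2$, let $W=e^{aN}$ for an arbitrary fixed $a>\ell$. If $\alpha\ge2$, let $W(x)=e^{|x|}$ and $q(x)=c_0|x|^2$, with $c_0>0$ sufficiently small.

**Lemma 2.2.** *We have $\tau<\infty$ and $W\in L^2(P)$. For $m\in\{0,1,2\}$ and every $\eta>0$:*

1. *$MW^m\le CW^m$, and $\limsup_{|x|\to\infty}MW(x)/W(x)<\lambda$.*
2. *$P[k_x^2W^{2m}]\le CW(x)^{2m}d(x)e^{-(2-\eta)q(x)}$.*
3. *If $|x-z|\le2$, then $W(x)\le CW(z)$ and*
$$|\log d(x)-\log d(z)|+|q(x)-q(z)|\le\eta q(z)+C.$$

### 2.3. Empirical degrees

The next lemma takes the place of a lower bound on the kernel.

**Lemma 2.3.**

1. *$\mathbb E\,P_n[\phi/d_n]\le P[\phi/d]$ for every measurable $\phi\ge0$.*
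2. *With probability tending to one, $d_n(X_i)\ge d(X_i)/4$ for all $i\le n$.*
3. *$\hat\lambda_j\to\lambda_j$ in probability for every $j$.*

## 3. Uniform error bound on an unbounded domain

**Theorem 3.1.** *Under the General Assumptions:*

1. *$\inf_{Q\in\mathbb U^K}\|\Psi-Q\Psi_n\|_{L^2(P)}=O_P(n^{-1/2})$.*
2. *If $\alpha>4/3$, or if $\alpha=4/3$ and $\lambda_K>e^{-h^4/12}$, then $\Delta_n=O_P(n^{-1/2})$.*
3. *In all remaining cases, $\Delta_n=O_P(n^{-1/2}e^{c\omega_n})$ for every $c>c_*$.*

*All three bounds hold with a real orthogonal matrix $Q$.*

The proof has five steps. We first bound the growth of $G$. Steps two and three show that $\sqrt{d_n}\,G$ nearly solves the sample eigenvalue equation. Step four passes from this approximate solution to $\Psi_n$, and step five evaluates the resulting bound.

### 3.1. Step one: growth of the eigenfunctions

**Lemma 3.2.** *The function $G$ is real analytic, $|G|\le CW$, and $\Psi$ is bounded.*

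*Proof.* We have $P|g_i|\le\tau^{1/2}$, so $g_i(x)=P[k_xg_i]/(\lambda_id(x))$ is real analytic. Choose $r_0$ so large that $MW\le\lambda W$ outside $B(0,r_0)$ and $P[\mathbf 1_{|x|>r_0}/d]<\lambda$. Then choose $C$ so that $w=(|g_i|-CW)_+$ vanishes on this ball.

Since $\lambda|g_i|\le M|g_i|$, we have $\lambda w\le Mw$ everywhere. Multiplying by $wd$, integrating, and using $k\le1$ gives

$$
\lambda P[w^2d]\le(P[w])^2\le P[w^2d]\,P[\mathbf 1_{|x|>r_0}/d].
$$

As $P[w^2d]\le1$, this forces $w=0$. Finally, (2.2) gives $\lambda^2|\Psi(x)|^2\le P|G|^2<\infty$. ∎

### 3.2. Step two: approximate eigenfunctions

For a probability measure $\mu$, put

$$
\widetilde\Psi_\mu=\sqrt{d_\mu}\,G,\qquad R_\mu=T_\mu\widetilde\Psi_\mu-\Lambda\widetilde\Psi_\mu,\qquad
\epsilon_\mu(x)=\max_{i\le K,\ 0\le m\le2}\frac{|(\mu-P)[k_xg_i^m]|}{W(x)^m\sqrt{d(x)}}.
$$

The following bound holds even where $d_\mu$ is much smaller than $d$.

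**Lemma 3.3.** *Everywhere on $\mathbb R^p$, we have $|\sqrt{d_\mu}-\sqrt d|\le\epsilon_\mu$ and $|\widetilde\Psi_\mu-\Psi|+|R_\mu|\le CW\epsilon_\mu$.*

*Proof.* The first inequality follows from $|\sqrt{d_\mu}-\sqrt d|\le|d_\mu-d|/\sqrt d$. Together with Lemma 3.2, it bounds $\widetilde\Psi_\mu-\Psi$.

Fix $x$ and let $\phi=g_i-\lambda_ig_i(x)$. The $i$-th coordinate of $R_\mu(x)$ is $\mu[k_x\phi]/\sqrt{d_\mu(x)}$, and $P[k_x\phi]=0$. This proves the claim if $d_\mu(x)\ge d(x)/2$.

Otherwise $\sqrt{d(x)}\le2\epsilon_\mu(x)$. By Cauchy–Schwarz and Lemma 2.2(1), the square of that coordinate is then at most

$$
\mu[k_x\phi^2]\le CW(x)^2\big(d(x)+\sqrt{d(x)}\,\epsilon_\mu(x)\big)\le CW(x)^2\epsilon_\mu(x)^2.\qquad∎
$$

### 3.3. Step three: a weighted maximal inequality

**Lemma 3.4.** *Let $F(x)=(P_n-P)[k_xg_i^m]$ with $m\in\{0,1,2\}$. For every $\eta>0$ and $z\in\mathbb R^p$,*

$$
\mathbb E\sup_{B(z,1)}(|F|+|\nabla F|)\le CW(z)^me^{\eta q(z)}\min\big\{n^{-1/2}\sqrt{d(z)}\,e^{-q(z)},\ d(z)\big\}. \tag{3.1}
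$$

*Consequently,*

$$
\|e^{(1-\eta)q}\epsilon_n\|_\infty=O_P(n^{-1/2}), \tag{3.2}
$$

*and, when $\alpha<2$,*

$$
\|d^{\,\eta-1/2}\epsilon_n\|_\infty=O_P(1). \tag{3.3}
$$

*Proof.* The function $F$ extends to an entire function on $\mathbb C^p$. The extended kernel satisfies $|k(\zeta,y)|=e^{|\operatorname{Im}\zeta|^2/2h^2}k(\operatorname{Re}\zeta,y)$. By the mean value property and Cauchy's estimates, the supremum in (3.1) is at most $C\int_{|\zeta-z|\le2}|F(\zeta)|\,d\zeta$, where the integral is over a ball in $\mathbb C^p$. For such $\zeta$, with $x=\operatorname{Re}\zeta$,

$$
\mathbb E|F(\zeta)|\le C\min\big\{n^{-1/2}(P[k_x^2W^{2m}])^{1/2},\ P[k_xW^m]\big\}.
$$

Lemma 2.2 now gives (3.1).

Cover $\mathbb R^p$ by unit balls centered on a lattice, and apply (3.1) and Lemma 2.2(3) with a sufficiently small parameter in place of $\eta$. The expectation of the norm in (3.2) is then at most $Cn^{-1/2}\sum_ze^{-\eta q(z)/2}$. The expectation of the norm in (3.3) is at most $C\sum_ze^{q(z)}d(z)^\eta$. Both sums converge, the second because $q(z)=o(|z|^\alpha)$ for $\alpha<2$. ∎

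### 3.4. Step four: from approximate to exact eigenfunctions

**Proposition 3.5.** *There are orthogonal matrices $Q_n$ such that*

$$
\|\Psi-Q_n\Psi_n\|_{L^2(P)}=O_P(n^{-1/2}),\qquad
\|\Psi-Q_n\Psi_n\|_\infty\le O_P(1)\big(n^{-1/2}+\|W\epsilon_n\|_\infty\big).
$$

*Proof.* By Lemma 3.3, (3.2) and $W\in L^2(P)$, both $R_n$ and $\widetilde\Psi_n-\Psi$ are $O_P(n^{-1/2})$ in $L^2(P)$ and in $L^2(P_n)$. Set

$$
\Gamma=P_n[\widetilde\Psi_n\Psi_n^T],\qquad U=\widetilde\Psi_n-\Gamma\Psi_n,\qquad H=P_n[R_n\Psi_n^T].
$$

Self-adjointness of $T_n$ gives $H=\Gamma\Lambda_n-\Lambda\Gamma$. Hence, on all of $\mathbb R^p$,

$$
T_nU-\Lambda U=R_n-H\Psi_n. \tag{3.4}
$$

Both $\|H\|$ and the $L^2(P_n)$ norm of the right side are at most $\|R_n\|_n$. The coordinates of $U$ are orthogonal in $L^2(P_n)$ to those of $\Psi_n$. By Lemma 2.3(3), with probability tending to one,

$$
\|U\|_n\le\frac{\|R_n\|_n}{\lambda-\hat\lambda_{K+1}}=O_P(n^{-1/2}).
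$$

Since $\Psi$ is bounded, $P_n[\Psi\Psi^T]=I+O_P(n^{-1/2})$. It follows that

$$
\Gamma\Gamma^T=P_n[\widetilde\Psi_n\widetilde\Psi_n^T]-P_n[UU^T]=I+O_P(n^{-1/2}).
$$

The orthogonal polar factor $Q_n$ of $\Gamma$ therefore satisfies $\|\Gamma-Q_n\|=O_P(n^{-1/2})$.

Next choose $t>0$ with $P[\mathbf 1_{d<t}/d]<\lambda^2/64$. By (2.2) and Lemma 2.3(2), with probability tending to one we have $\|T_nZ\|_\infty^2\le4P_n[|Z|^2/d]$ for every $Z$. Split this average according to whether $d<t$, and apply the law of large numbers. With probability tending to one, for all bounded $Z$,

$$
\|T_nZ\|_\infty\le\frac\lambda4\|Z\|_\infty+C\|Z\|_n,\qquad \|T_nZ\|_{L^2(P)}\le2\|Z\|_n. \tag{3.5}
$$

The second inequality comes from integrating the first inequality of (2.2) against $P$.

For each sample, $\Psi_n$ is bounded by (2.2), and $\widetilde\Psi_n$ is bounded because $d_n$ has Gaussian decay. Applying (3.5) to $\Psi_n$ and using $\hat\lambda_K\to\lambda$ gives $\|\Psi_n\|_\infty=O_P(1)$. Applying it to $U$ and using (3.4) gives

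$$
\|U\|_\infty\le C\|R_n\|_\infty+O_P(n^{-1/2}),\qquad \|U\|_{L^2(P)}=O_P(n^{-1/2}).
$$

The proposition follows from Lemma 3.3 and the decomposition

$$
\Psi-Q_n\Psi_n=(\Psi-\widetilde\Psi_n)+U+(\Gamma-Q_n)\Psi_n.\qquad∎
$$

### 3.5. Step five: evaluating the bound

*Proof of Theorem 3.1.* By Proposition 3.5, it remains to bound $\|W\epsilon_n\|_\infty$. If $\alpha>4/3$, then $\log W=o(q)$. If $\alpha=4/3$, then $q=(h^4/12)N$. Under the hypotheses of item 2, we can therefore choose $W$ and $\eta>0$ so that $We^{-(1-\eta)q}$ is bounded. Item 2 then follows from (3.2).

For item 3, let $r_n=(\alpha\log n)^{1/\alpha}$, so that $\omega_n=r_n^{2-\alpha}$. Given $c>c_*\ge0$, take $a-\ell$ and $\eta$ so small that

$$
aN(x)-(1-\eta)q(x)\le c\,\omega_n\qquad\text{for }|x|\le(1+\eta)r_n.
$$

On this ball, (3.2) gives the required bound. Outside it, $d\le n^{-1-\eta}$ for large $n$. Also $W\le Cd^{-\eta'}$ for every $\eta'>0$, so (3.3) gives $W\epsilon_n\le O_P(1)\,d^{1/2-2\eta'}$. For small $\eta'$, this is $O_P(n^{-1/2})$ uniformly outside the ball. ∎

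## 4. Lower bounds

**Theorem 4.1.** *In addition to the General Assumptions, suppose that $p=1$ or that $\rho$ is radial. Suppose also that $\alpha<4/3$, or that $\alpha=4/3$ and $\lambda_K<e^{-h^4/12}$. Let $c_*>0$ and $\omega_n$ be as in (1.1).*

1. *Both $\log(\sqrt n\,\Delta_n)/\omega_n$ and $\log(\sqrt n\,\Delta_n^\circ)/\omega_n$ converge to $c_*$ in probability.*
2. *For every $c<c_*$ there are distributions $P^{(n)}$, satisfying the General Assumptions for large $n$, such that $\log(dP^{(n)}/dP)$ and its gradient tend uniformly to zero, and every sequence of estimators $\widehat\Phi_n$ satisfies*

$$
\liminf_{n\to\infty}\ \max_{\mu\in\{P,P^{(n)}\}}\mu^{\otimes n}\Big\{D(\widehat\Phi_n,\Psi_\mu)\ge n^{-1/2}e^{c\omega_n}\Big\}\ge\frac12.
$$

### 4.1. Overview of the proof

Three things could make the error smaller than the bound of Section 3. The eigenfunctions might grow more slowly than Lemma 3.2 permits. The fluctuations of the kernel sum and of the degree might cancel. Finally, the matrix $Q$ might absorb the error. Parts one to three exclude these possibilities in turn. Parts four and five apply the resulting inequality to $P_n$ and to a small perturbation of $P$. The hypotheses of Theorem 4.1 are assumed throughout this section.

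### 4.2. Part one: the growth bound is attained

A kernel on a product of ordered sets is *totally positive* if all its minors, with rows and columns in increasing order, are nonnegative. We use the following facts from [10, Chapters 1, 3 and 5]:

- The kernel $e^{rs}$ is totally positive on $\mathbb R^2$.
- Total positivity is preserved by composition of kernels, and by multiplication by positive functions of either variable.
- Integration against a totally positive kernel does not increase the number of sign changes of a function, provided the integrals converge absolutely.

**Proposition 4.2.** *There is an eigenfunction $f=\sqrt d\,g$ of $T$ with eigenvalue $\lambda$ such that*

$$
\log\max_{|x|=r}|g(x)|=(\ell+o(1))N(r)\qquad(r\to\infty).
$$

*Proof.* The upper bound is Lemma 3.2, since $a>\ell$ is arbitrary.

*Reduction to one variable.* If $p=1$, take any eigenfunction with eigenvalue $\lambda$, and put $\mathcal I=\mathbb R$, $\nu=P$, $u=g$ and $\kappa=\kappa_0=\exp$.

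If $p\ge2$, put $\mathcal I=(0,\infty)$ and let $\nu$ be the law of $|X_1|$. For a spherical harmonic $S$ of degree $m$, the Funk–Hecke formula states that the spherical average of $v'\mapsto e^{tv\cdot v'}S(v')$ equals $\kappa_m(t)S(v)$. Here

$$
\kappa_m(t)=C_p\,t^{1-p/2}I_{m+p/2-1}(t),
$$

where $I_s$ is the modified Bessel function and $C_p>0$. Each $\kappa_m$ is a power series with nonnegative coefficients. Also $\kappa_m(t)\le e^t$, and $\kappa_m(t)\sim C_p't^{(1-p)/2}e^t$ as $t\to\infty$, with $C_p'$ independent of $m$.

As $S$ runs through a real orthonormal basis of spherical harmonics, the spaces of radial multiples of $S(\hat x)$ are mutually orthogonal, are invariant under $T$, and span $L^2(P)$. We may thus take $g(x)=u(|x|)S(\hat x)$, and we put $\kappa=\kappa_m$.

In both cases $u$ is real analytic, nonzero and $\nu$-integrable, and

$$
\lambda d(r)u(r)=\int_{\mathcal I}e^{-(r^2+s^2)/2h^2}\kappa(rs/h^2)u(s)\,d\nu(s). \tag{4.1}
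$$

*The function $u$ has finitely many sign changes.* Let $T_0$ be the operator on $L^2(\nu)$ with kernel

$$
\frac{e^{-(r^2+s^2)/2h^2}\kappa(rs/h^2)}{\sqrt{d(r)d(s)}}.
$$

It is a restriction of $T$, hence positive and compact. Its kernel is totally positive. For $p\ge2$, this follows from the composition rule, on writing $(rs)^j=e^{j\log r}e^{j\log s}$ in the power series. The kernel is at most $(d(r)d(s))^{-1/2}$. Since $\tau<\infty$, its integrals against $L^2(\nu)$ functions converge absolutely and are continuous in $r$.

Let $\phi_1,\dots,\phi_j$ be orthonormal eigenfunctions for all eigenvalues of $T_0$ that are at least $\lambda$, with $\phi_j$ proportional to $\sqrt d\,u$. They are continuous and linearly independent. Hence there are $j$ disjoint short intervals such that the matrix of their $\nu$-integrals over these intervals is invertible. Some step function $v$ on these intervals therefore satisfies $\langle v,\phi_i\rangle=\mathbf 1\{i=j\}$ for $i\le j$.

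Each iterate $(T_0/\lambda)^iv$ has at most $j-1$ sign changes. These iterates converge to $\phi_j$ in $L^2(\nu)$, and almost everywhere along a subsequence. By continuity, $\phi_j$ also has at most $j-1$ sign changes. After changing the sign of $u$ if necessary, we have $u\ge0$ on $[r_0,\infty)$ for some $r_0>0$.

*Iteration.* Remove the factor $e^{-r^2/2h^2}$ from the integral in (4.1). The region $s\le r_0$ then contributes at most $C\kappa(rr_0/h^2)$ in absolute value. By analyticity, $u$ does not vanish identically on $[r_0+1,r_0+2]$. This interval therefore contributes at least $C^{-1}\kappa(r(r_0+1)/h^2)$, which is larger when $r$ is large. So there is $r_1>r_0+2$ such that, for $r\ge r_1$,

$$
\lambda u(r)>\frac1{d(r)}\int_{r_0+2}^\infty e^{-(r^2+s^2)/2h^2}\kappa(rs/h^2)u(s)\,d\nu(s)\ge0.
$$

With $\kappa_0$ in place of $\kappa$, the measure on the right is the law of $Y$ when $p=1$, and the law of $|Y|$ when $p\ge2$. Moreover, $\kappa/\kappa_0\to1$ at infinity. Fix $0<\eta<\min(1,\ell)$. By Lemma 2.1(3), there is $r_2$ such that, for $r\ge r_2$,

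$$
u(r)\ge e^{\ell-\eta}\min\{u(s):s>0,\ |N(r)-N(s)-1|\le\eta\},
$$

and all points $s$ in this minimum exceed $r_1$.

Iterate this inequality until the argument falls into $[r_1,r_2]$, where $u$ has a positive minimum. This takes at least $(N(r)-N(r_2))/(1+\eta)$ steps. Hence

$$
\log u(r)\ge\frac{\ell-\eta}{1+\eta}N(r)-C.
$$

Letting $\eta\to0$ completes the proof. ∎

The errors do not depend on the choice of eigenbasis, so we take $g_K=g$ from now on.

### 4.3. Part two: a point without cancellation

Fix $\theta\in(0,1)$, and put

$$
r=(\theta\alpha\log n)^{1/\alpha},\qquad b_n=b(r),\qquad q_n=q(r).
$$

We will repeatedly use

$$
b_n=o(r),\qquad \log\log n=o(q_n),\qquad q_n=O(\omega_n),\qquad\omega_n=o(\log n).
$$

When $|x|\sim r$, both $\rho(x)$ and $d(x)$ are $n^{-\theta+o(1)}$, while $W(x)=n^{o(1)}$.

**Lemma 4.3.** *There are a constant $A$, deterministic points $x_n,y_n$, and numbers $\gamma_n>0$ with the following properties for large $n$.*

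1. *$|x_n|\sim r$, $\ y_n=x_n-\frac12h^2b_n\hat x_n+o(b_n)$, and $\log\gamma_n\sim\ell N(r)$.*
2. *$|g(y)|\le C\gamma_ne^{A|y-x_n|/b_n}$ for all $y$, and $|\nabla g|\le Cb_n\gamma_n$ on $B(x_n,h^2b_n)$.*
3. *On $B_n=B(y_n,b_n^{-2})$, the function $g-\frac\lambda2g(x_n)$ has constant sign and absolute value at least $\lambda\gamma_n/3$.*

*Proof.* Let $x^0$ maximize $|g|$ on the sphere of radius $r$, and put $A=(\ell+1)A_0+1$. By Lemma 3.2 and (2.3), for every $a\in(\ell,\ell+1]$,

$$
|g(y)|e^{-A|y-x^0|/b_n}\le C_a\,e^{aN(r)-|y-x^0|/b_n}.
$$

The left side therefore attains its maximum at some point $x^*$. Comparing with $y=x^0$, using Proposition 4.2, and letting $a\downarrow\ell$, we get $|x^*-x^0|=o(b_nN(r))=o(r)$.

Set $\gamma_n=|g(x^*)|\ge|g(x^0)|$. Then $\log\gamma_n\sim\ell N(r)$. Maximality and the triangle inequality give

$$
|g(y)|\le\gamma_ne^{A|y-x^*|/b_n}\qquad\text{for all }y. \tag{4.2}
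$$

Differentiating $\lambda g=Mg$ gives $\lambda\nabla g(x)=h^{-2}\operatorname{Cov}_x(g(Y),Y-x)$. By (4.2) and Lemma 2.1(3), we obtain $|\nabla g|\le Cb_n\gamma_n$ on $B(x^*,2h^2b_n)$.

The assertions are unchanged when $g$ is replaced by $-g$, so assume $g(x^*)>0$. For the walk started at $x^*$, the variable $g(Y)/\gamma_n$ has mean $\lambda$ and bounded second moment. Lemma 2.1(3) therefore yields a point

$$
z=x^*-h^2b_n\,x^*/|x^*|+o(b_n)\qquad\text{with}\qquad g(z)\ge(\lambda-o(1))\gamma_n.
$$

Let $\bar x=(x^*+z)/2$. Then

$$
\Big[g(z)-\tfrac\lambda2g(\bar x)\Big]+\tfrac\lambda2\Big[g(\bar x)-\tfrac\lambda2g(x^*)\Big]
=g(z)-\tfrac{\lambda^2}4\gamma_n\ge\Big(\tfrac{3\lambda}4-o(1)\Big)\gamma_n.
$$

Since $1+\lambda/2\le3/2$, one of the two brackets is at least $(\lambda/2-o(1))\gamma_n$. Accordingly, take $(x_n,y_n)=(\bar x,z)$ or $(x^*,\bar x)$. Items 1 and 2 hold for either choice. Item 3 follows because $g$ varies by only $O(\gamma_n/b_n)$ on $B_n$. ∎

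By Lemma 2.1(1) and (2), uniformly for $y\in B_n$,

$$
k(x_n,y)=e^{-(1+o(1))q_n},\qquad \rho(y)=\rho(x_n)e^{(4+o(1))q_n}=d(x_n)e^{o(q_n)}. \tag{4.3}
$$

The volume of $B_n$ is $e^{o(q_n)}$. Our target size for the error is

$$
s_n=n^{-1/2}\gamma_ne^{-q_n}=n^{-1/2}\exp\big\{(c_*\theta^{2/\alpha-1}+o(1))\,\omega_n\big\}. \tag{4.4}
$$

### 4.4. Part three: reduction to a linear statistic

Define

$$
J_\mu(x)=(\mu-P)\big[k_x\,(g-\tfrac\lambda2g(x))\big].
$$

**Lemma 4.4.** *Let $\mu_n$ be possibly random probability measures whose supports contain at least $K$ points. Suppose that*

- *(a) $\mathbb E\,\mu_n[\phi/d_{\mu_n}]\le2P[\phi/d]$ for all measurable $\phi\ge0$;*
- *(b) $\|\epsilon_{\mu_n}\|_\infty=O_P(n^{-1/2})$ and $\|d^{-1/4}\epsilon_{\mu_n}\|_\infty=O_P(1)$;*
- *(c) $\mu_n[\Psi\Psi^T]\to I$ in probability.*

*Let $\xi_n\in\operatorname{supp}\mu_n$ satisfy $|\xi_n-x_n|\le1$ with probability tending to one. Put $\delta_n=\min_{Q\in\mathbb U^K}\sup_{\operatorname{supp}\mu_n}|\Psi-Q\Psi_{\mu_n}|$. Then*

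$$
\frac{|J_{\mu_n}(\xi_n)|}{\sqrt{d(\xi_n)}}\le O_P(1)\,\delta_n+O_P(s_ne^{-q_n/2}).
$$

*Proof.* Write $\mu=\mu_n$ and $\xi=\xi_n$. By (a), $\tau_\mu=O_P(1)$. Consider the residual

$$
\mathcal E=T_\mu\Psi-\Lambda\Psi=R_\mu+\Lambda(\widetilde\Psi_\mu-\Psi)+T_\mu(\Psi-\widetilde\Psi_\mu).
$$

The function $Wd^\eta$ is bounded for every $\eta>0$. Interpolating between the two bounds in (b) therefore gives $\|W\epsilon_\mu\|_\infty=O_P(n^{-1/2+\eta})$ for every $\eta>0$. By Lemma 3.3 and (2.2), the same bound holds for $\|\mathcal E\|_\infty$.

Let $Q$ attain $\delta_n$. Put $Z=\Psi-Q\Psi_\mu$ and $\Lambda'=Q\Lambda_\mu Q^*$. Then

$$
\mathcal E-(\Lambda'-\Lambda)\Psi=T_\mu Z-\Lambda'Z.
$$

On $\operatorname{supp}\mu$, the right side has norm at most $(1+\tau_\mu^{1/2})\delta_n$. Taking $L^2(\mu)$ norms and using (c) gives

$$
\|\Lambda'-\Lambda\|\le O_P(1)(\delta_n+\|\mathcal E\|_\infty).
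$$

Since $|\Psi(\xi)|\le CW(\xi)\sqrt{d(\xi)}=n^{-\theta/2+o(1)}$, evaluation at $\xi$ yields

$$
|\mathcal E(\xi)|\le O_P(1)\,\delta_n+O_P(n^{-1/2-\theta/4}). \tag{4.5}
$$

The last coordinate of $\mathcal E(\xi)$ is

$$
\left\{\frac{\mu[k_\xi g]}{\sqrt{d_\mu(\xi)}}-\lambda g(\xi)\sqrt{d(\xi)}\right\}
+T_\mu\big((\sqrt d-\sqrt{d_\mu})g\big)(\xi). \tag{4.6}
$$

We have $P[k_\xi g]=\lambda g(\xi)d(\xi)$. Also $|d_\mu(\xi)/d(\xi)-1|\le\epsilon_\mu(\xi)/\sqrt{d(\xi)}=o_P(1)$, because $\theta<1$. By Taylor expansion, the term in braces equals

$$
\frac{J_\mu(\xi)}{\sqrt{d(\xi)}}+O\left(\frac{W(\xi)\epsilon_\mu(\xi)^2}{\sqrt{d(\xi)}}\right)
=\frac{J_\mu(\xi)}{\sqrt{d(\xi)}}+O_P\big(n^{-1/2-(1-\theta)/4}\big). \tag{4.7}
$$

For the other term, let $\bar k(y)=e^{-|y-x_n|^2/4h^2}$. Lemma 4.3(2) gives $k_\xi g^2\le C\gamma_n^2\bar k$. By (2.2) and Lemma 3.3, the square of that term is at most

$$
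C\|\epsilon_\mu\|_\infty^2\,\gamma_n^2\,\mu[\bar k/d_\mu].
$$

The function $\rho/d$ is bounded, and it equals $e^{-(4+o(1))q_n}$ on $B(x_n,2h^2b_n)$. The Lebesgue integral of $\bar k$ outside this ball is $e^{-(8+o(1))q_n}$. Thus $P[\bar k/d]\le e^{-3q_n}$ for large $n$. By (a) and (b), the second term of (4.6) is

$$
O_P(n^{-1/2}\gamma_ne^{-3q_n/2})=O_P(s_ne^{-q_n/2}).
$$

The remainders in (4.5) and (4.7) are smaller, since $s_ne^{-q_n/2}=n^{-1/2+o(1)}$. ∎

We record three properties of $\varphi_n=k_{x_n}(g-\frac\lambda2g(x_n))$. They follow from Lemma 4.3, from (4.3), and from the identity $P\varphi_n=\frac\lambda2g(x_n)d(x_n)$:

$$
\|\varphi_n\|_\infty\le C\gamma_n,\qquad |P\varphi_n|\le C\gamma_nd(x_n),\qquad
\inf_{B_n}|\varphi_n|\ge\gamma_ne^{-(1+o(1))q_n}. \tag{4.8}
$$

### 4.5. Part four: the sample embedding

*Proof of Theorem 4.1(1).* The measures $\mu_n=P_n$ satisfy (a)–(c), by Lemmas 2.3 and 3.4 and the law of large numbers.

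We have $J_n(x_n)=(P_n-P)\varphi_n$. By (4.3), (4.8) and $d(x_n)=n^{-\theta+o(1)}$,

$$
v_n^2:=\operatorname{Var}\varphi_n(X_1)\ge\gamma_n^2d(x_n)e^{-(2+o(1))q_n}.
$$

In particular, $\|\varphi_n\|_\infty/(\sqrt n\,v_n)\to0$. By Lindeberg's theorem, $\sqrt n\,J_n(x_n)/v_n$ converges in law to a standard normal variable.

We now move to a sample point. Put $\beta=(1-\theta)/(2p)$. Then $nP(B(x_n,n^{-\beta}))\to\infty$, so the sample point $\xi_n$ nearest to $x_n$ lies in this ball with probability tending to one. By (3.1) and Lemma 4.3(2),

$$
\sup_{B(x_n,1)}|\nabla J_n|=O_P\big(n^{-1/2+\beta/2}\sqrt{d(x_n)}\big).
$$

Consequently,

$$
|J_n(\xi_n)-J_n(x_n)|=O_P\big(n^{-1/2-\beta/2}\sqrt{d(x_n)}\big).
$$

Also $d(\xi_n)=d(x_n)e^{o(q_n)}$, by Lemma 2.2(3). For each $\eta\in(0,1/4)$, we conclude that

$$
|J_n(\xi_n)|/\sqrt{d(\xi_n)}\ge s_ne^{-\eta q_n}
$$

with probability tending to one. Lemma 4.4 then gives $\Delta_n^\circ\ge s_ne^{-2\eta q_n}$ with probability tending to one.

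Given $c<c_*$, take $\theta$ close to $1$ and $\eta$ small. By (4.4) and $q_n=O(\omega_n)$, we obtain $\Delta_n\ge\Delta_n^\circ\ge n^{-1/2}e^{c\omega_n}$ with probability tending to one. Theorem 3.1(3) supplies the matching upper bound. ∎

### 4.6. Part five: arbitrary estimators

*Proof of Theorem 4.1(2).* Fix a smooth function $\psi:\mathbb R^p\to[0,1]$ that is supported in $B(0,1)$ and equals $1$ on $B(0,1/2)$. Define

$$
\psi_n(y)=\psi(b_n^2(y-y_n)),\qquad \pi_n=P\psi_n,\qquad t_n=(n\pi_n\log n)^{-1/2},
$$

$$
dP^{(n)}=\{1+t_n(\psi_n-\pi_n)\}\,dP.
$$

By (4.3), $\pi_n=d(x_n)e^{o(q_n)}$, so $t_n=n^{-(1-\theta)/2+o(1)}$. Hence $P^{(n)}$ is a probability measure for large $n$, and the log density ratio and its gradient tend uniformly to zero. The quotient (2.1) changes by $O(t_n)$ uniformly in $u$, so the eigengap persists. Thus $P^{(n)}$ satisfies the General Assumptions. Moreover,

$$
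\chi^2(P^{(n)},P)\le t_n^2\pi_n=\frac1{n\log n}. \tag{4.9}
$$

Conditions (a) and (c) of Lemma 4.4 hold for $\mu_n=P^{(n)}$, because the density ratio tends uniformly to one. By (4.9), Cauchy–Schwarz and Lemma 2.2,

$$
|(P^{(n)}-P)[k_xg_i^m]|\le CW(x)^m\min\{n^{-1/2}\sqrt{d(x)},\ d(x)\},
$$

which gives (b).

Since $\varphi_n$ has constant sign on $B_n$, (4.8) yields

$$
|J_{P^{(n)}}(x_n)|=t_n\big|P[\psi_n\varphi_n]-\pi_nP\varphi_n\big|
\ge t_n\pi_n\gamma_ne^{-(1+o(1))q_n}=\sqrt{d(x_n)}\,s_ne^{o(q_n)}.
$$

Apply Lemma 4.4 with $\xi_n=x_n$. It gives $D(\Psi,\Psi_{P^{(n)}})\ge s_ne^{o(q_n)}$. If $\theta$ is close enough to $1$, this exceeds $2n^{-1/2}e^{c\omega_n}$ for large $n$.

The function $D$ is a pseudometric, so no estimate is within $n^{-1/2}e^{c\omega_n}$ of both embeddings. The two error probabilities therefore sum to at least one minus the total variation distance between $P^{\otimes n}$ and $(P^{(n)})^{\otimes n}$. By (4.9), the $\chi^2$ divergence of these products is at most $e^{1/\log n}-1$, so their total variation distance tends to zero. ∎

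## 5. Discussion

A two-cluster example shows every regime. On the line, let

$$
\rho(x)\propto e^{-|x-m|^\alpha/\alpha}+e^{-|x+m|^\alpha/\alpha}.
$$

Whatever the separation $m$ and the bandwidth $h$, and for every $K\ge2$ at an eigengap, the uniform root-$n$ rate holds for $\alpha>4/3$ and fails for $1<\alpha<4/3$. In the latter range, the ratio of the uniform error to the $L^2$ error grows faster than every power of $\log n$, in probability.

At $\alpha=4/3$, both behaviors occur for a single distribution. Taking $u=\operatorname{sign}$ in (2.1) shows that $\lambda_2\to1$ as $m\to\infty$. For fixed $m$, the eigenvalues are positive and tend to zero. Thus, for well-separated clusters, the smallest admissible embedding converges uniformly at the root-$n$ rate, while all sufficiently large ones do not.

The loss comes from the degree normalization, through the growth of $\Psi/\sqrt d$. By comparison, the root-$n$ bound for kernel PCA in the appendix of [17] has no tail assumption.

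Our results have three limitations.

- The upper bounds hold in probability. We do not obtain the exponential confidence level that [17] gives on bounded domains.
- At the single point $\alpha=4/3$, $\lambda_K=e^{-h^4/12}$, Theorem 3.1 gives $\Delta_n\le n^{-1/2}\exp\{o_P(\sqrt{\log n})\}$. We do not decide whether the root-$n$ rate holds there.
- For $p\ge2$, the lower bounds require a radial density. This suffices to show that the threshold and the constant in Theorem 3.1 cannot be improved in any dimension. Symmetry enters only through Proposition 4.2, so Theorem 4.1 extends to any density in our class that satisfies the conclusion of that proposition. We do not know whether all multivariate location mixtures do.

## References

[1] E. Abbe, J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

[2] T. Berry and J. Harlim (2016). Variable bandwidth diffusion kernels. *Appl. Comput. Harmon. Anal.* 40.

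[3] M. T. Chao and W. E. Strawderman (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.* 67.

[4] A. Damle and Y. Sun (2020). Uniform bounds for invariant subspace perturbations. *SIAM J. Matrix Anal. Appl.* 41.

[5] H.-L. de Kergorlay (2021). Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147.

[6] V. Divol (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

[7] W. Doeblin and R. Fortet (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65.

[8] I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* 47.

[9] H. Holzmann and K. Wilk (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

[10] S. Karlin (1968). *Total Positivity, Vol. I.* Stanford University Press.

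[11] S. P. Meyn and R. L. Tweedie (1993). *Markov Chains and Stochastic Stability.* Springer.

[12] L. Rosasco, M. Belkin and E. De Vito (2010). On learning with integral operators. *J. Mach. Learn. Res.* 11.

[13] M. Tang and J. R. Cape (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

[14] A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.

[15] U. von Luxburg, M. Belkin and O. Bousquet (2008). Consistency of spectral clustering. *Ann. Statist.* 36.

[16] C. L. Wormell and S. Reich (2021). Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59.

[17] R. Zhao, S. Xue and Y. Sun (2023). On uniform consistency of spectral embeddings. arXiv:2304.12551.

## Appendix A: Proofs

### A.1. Proof of Lemma 2.1

Fix $\eta>0$. If $\delta$ is small and $|x|$ is large, then $|\nabla V-b\hat x|\le\eta b$ on $B(x,\delta|x|)$. For $|u|\le\delta|x|$, the error in item 1 is therefore at most $\eta b|u|$. For $|u|>\delta|x|$, each of $|V(x+u)|$, $|V(x)|$ and $b|u|$ is at most $C_\delta|u|^\alpha=o(|u|^2)$. This proves item 1.

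Substitute $y=x+bw$. For $j=1,2$, item 1 gives, uniformly in $w$,

$$
k(x,y)^j\rho(y)=\rho(x)\exp\left\{b^2\left[\frac{h^2}{2j}-\frac j{2h^2}\Big|w+\frac{h^2\hat x}j\Big|^2+o(1+|w|^2)\right]\right\}.
$$

The Jacobian $b^p$ and the factor $e^{A|w|}$ can be absorbed in the error term. Gaussian integration gives

$$
P[k_x^je^{A|\cdot-x|/b}]=\rho(x)e^{(4/j+o(1))q}.
$$

This proves item 2, since $q=o(|x|^\alpha)$.

Now fix $\delta>0$ and let $w$ denote the random vector $(Y-x)/b$. By the last two displays, for large $|x|$ its density on $\{|w+h^2\hat x|\ge\delta\}$ is at most $\exp(-b^2|w+h^2\hat x|^2/4h^2)$. The integral of this bound against $e^{A|w|}$ tends to zero. This proves the assertions about $(Y-x)/b$. The assertion about $N$ follows from $b=o(|x|)$ and $\nabla N(x)=\hat x/(h^2b)$. ∎

### A.2. Proof of Lemma 2.2

Since $\log W=o(|x|^\alpha)$, all powers of $W$ are $P$-integrable. By continuity, it suffices to prove the three items for large $|x|$.

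*The case $\alpha<2$.* Lemma 2.1(2) gives $\rho/d=e^{-(4+o(1))q}$, which is Lebesgue integrable, so $\tau<\infty$. By (2.3) and Lemma 2.1(3), the ratios $W(Y)^m/W(x)^m$ are uniformly integrable and converge in probability to $e^{-ma}$. This proves item 1, as $e^{-a}<\lambda$. Item 2 follows from (2.3) and Lemma 2.1(2).

For item 3, note that $N$ is uniformly continuous, and that $V$ and $q$ vary by $o(q)$ over bounded distances. It then suffices to use $\log d=-V+(4+o(1))q$.

*The case $\alpha\ge2$.* Put $t=1/(1+h^2)$. Integrating over $B(tx,1)$ gives

$$
\log d(x)\ge-\frac{(1-t)^2|x|^2}{2h^2}-\frac{t^\alpha|x|^\alpha}\alpha-o(|x|^\alpha)\ge-(t+o(1))\frac{|x|^\alpha}\alpha.
$$

For $\alpha=2$, the last step uses $(1-t)^2/h^2+t^2=t$. Since $t<1$, we get $\tau<\infty$.

Choose $s\in(0,1)$ with $s^\alpha>t$. Then, for some $c_1>0$,

$$
\int_{|y|>s|x|}W^4\,dP\le Ce^{-c_1|x|^2}d(x).
$$

For $|y|\le s|x|$, we have $W(y)\le W(x)^s$ and $k(x,y)\le e^{-(1-s)^2|x|^2/2h^2}$. These three bounds give items 1 and 2 when $c_0$ is small.

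Finally, $\nabla\log d(x)=h^{-2}\mathbb E_x(Y-x)$. Jensen's inequality gives $\mathbb E_x|Y|\le\log MW(x)\le|x|+C$. Hence $|\nabla\log d(x)|\le C(1+|x|)$, which yields item 3. ∎

### A.3. Proof of Lemma 2.3

Given $X_1=x$, we have $nd_n(x)=1+S$, where $S$ is a sum of $n-1$ independent $[0,1]$-valued variables with mean $d(x)$. We use the integral formula for negative moments [3], together with $t^v\le1-v+vt$ for $t,v\in[0,1]$:

$$
\mathbb E\frac1{1+S}=\int_0^1\mathbb E\,t^S\,dt\le\int_0^1(1-d(x)+d(x)t)^{n-1}\,dt\le\frac1{nd(x)}.
$$

This proves item 1.

By Chernoff's inequality and a union bound, item 2 fails with probability at most $P[ne^{-(n-1)d/8}]$ for $n\ge2$. The integrand tends to zero pointwise and is at most $C/d$. Dominated convergence proves item 2.

For item 3, fix $j$ and $\eta>0$. Bounded functions are dense in the $L^2$ space of the measure $d(x)P(dx)$. So there is a $j$-dimensional space of bounded functions on which the quotient (2.1) for $P$ exceeds $\lambda_j-\eta$. On this space, the numerator and denominator for $P_n$ converge to those for $P$, by the law of large numbers for bounded $V$-statistics. The min-max principle gives $\mathbb E(\lambda_j-\hat\lambda_j)_+\to0$.

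By item 1, $\mathbb E\tau_n\le\tau$. Setting $\hat\lambda_j=0$ for $j>n$, we conclude that

$$
\sum_j\mathbb E|\hat\lambda_j-\lambda_j|=\mathbb E\tau_n-\tau+2\sum_j\mathbb E(\lambda_j-\hat\lambda_j)_+\le2\sum_j\mathbb E(\lambda_j-\hat\lambda_j)_+\to0,
$$

where the last sum is dominated termwise by the summable sequence $(\lambda_j)$. ∎
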